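\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Exact Tests of Markov Order from Unassembled Sequencing Reads with Unknown Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shotgun reads overlap at unknown positions, and the overlaps change the null distribution of word-count statistics. Existing tests for the order of a Markov chain (MC) correct for this asymptotically, through an estimated effective coverage. Exact tests work by shuffling the sequence, and so far they have required an assembled genome.

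We show that a genome can be shuffled without being assembled. One random substitution, applied to each read separately, produces the trimmed reads of a shuffled genome and respects every overlap. Any statistic then has an exact finite-sample p-value, for any pool of independent Markov genomes and any placement of the reads that is independent of the sequences. Variants remain exact under unknown strands, GC-dependent sampling, and independent substitution errors with known invertible error matrices.

We study power for error-free, oriented reads of length $\beta$, placed independently of one stationary genome of length $G$ with positive transition probabilities. Read length of order $s+\log\log(1/\alpha)$ suffices to detect every alternative of order at most $s$ at level $\alpha$, as the effective sample size grows. For a fixed order, the exact test has the local power of the test that knows the effective coverage as soon as $\beta\to\infty$. If $\beta/\log G\to\infty$, its one-sided version has the local power of the best test that knows the position of every read. In the worst case over placements, each of these three conditions on $\beta$ is also necessary for any test that keeps its level under all placements.
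\end{abstract}

\section{Introduction}

Next generation sequencing (NGS) returns a genome as a large collection of short fragments. Many analyses bypass assembly and work with the counts of short words in these reads. Deciding whether a word is unusually frequent, or whether two samples are unusually similar, requires a background model. The usual choice is a Markov chain (MC), whose order has to be inferred from the same reads.

For one long sequence there are two classical ways to test the order. The first is the $\chi^2$ approximation of \citet{hoel}. The second is exact. Sequences with the same beginning and the same transition counts are equally likely \citep{whittle}, so the observed sequence can be compared with shuffled versions of itself \citep{altschul,kandel,besag,pethel}.

Only the first approach has been carried over to reads. \citet{zhai} obtained approximations for word counts under the sampling model of \citet{lander}. \citet{ren} showed that the $\chi^2$ statistic has to be divided by an \emph{effective coverage} $d$, proposed an estimator of $d$, and used the estimated orders to compare genomes. \citet{wan} used the same factor to build confidence intervals for transition probabilities. These results are asymptotic, and they depend on knowing or estimating how the reads cover the genome. In their discussion, \citet{ren} asked for an exact test for reads along the lines of \citet{besag}.

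The difficulty is that overlapping reads are copies of the same random letters. Shuffling each read independently destroys this dependence and gives the wrong null distribution. Finding the overlaps first is not a general remedy. Assembly of a random genome of length $G$ needs reads of length at least proportional to $\log G$ \citep{motahari}, and short overlaps cannot be detected reliably \citep{luria}.

In this paper we construct a shuffle that respects all overlaps without finding any of them. We cut the reads at the occurrences of a marker word. Each block between two markers is replaced by a block with the same transition counts, using \emph{one random dictionary for all reads}. Two reads that overlap are then changed in the same way, because they contain the same blocks. The results are as follows, with $\beta$ denoting the read length.

\begin{itemize}
\item The resulting test is exact for every statistic, every pool of independent Markov genomes, and every sequence-independent placement of the reads. Variants allow unknown strands, GC bias, and substitution errors with known invertible error matrices (Theorem~\ref{thm:exact}).
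\end{itemize}
The power results concern one stationary genome with positive transition probabilities, oriented reads and sequence-independent placement. For error-free reads they say the following.
\begin{itemize}
\item Reads of length $O(s+\log\log(1/\alpha))$ suffice to estimate an order known to be at most $s$. The probability of overestimation is at most $\alpha$, and that of underestimation vanishes as the effective sample size grows (Theorem~\ref{thm:order}).
\item For a fixed order, exactness costs no local power. If $\beta\to\infty$, however slowly, the exact p-value agrees asymptotically with the p-value computed from the true $d$. If $\beta/\log G\to\infty$, an exact one-sided test matches the best test that is told where every read lies. Neither statement needs any condition on the coverage (Theorem~\ref{thm:power}).
\item For tests that keep their level under all placements, none of these three requirements on $\beta$ can be weakened, apart from the constant in the first (Theorem~\ref{thm:lower}).
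\end{itemize}

The maps we use are marker automorphisms, which are classical in symbolic dynamics \citep{hedlund,boyle}. \citet{harvey} combined markers with classes of equally likely blocks to construct codes that work for an unknown source. Local transformations applied alike to reads and genomes also appear in read mapping \citep{blassel}. The passage from a group of symmetries to an exact test is standard \citep{hoeffding,hemerik}. What appears to be new is the use of these automorphisms for exact inference from overlapping fragments, together with the analysis of power and the matching lower bounds.

The ``Methods'' section gives the model, the shuffle and the exactness theorem. The ``Results'' section treats power, and the ``Discussion'' describes the limitations. All proofs are in the Supplementary Materials.

\section{Methods}

\subsection{Probabilistic model for the genomes and the reads}

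Let $\A=\{0,\dots,L-1\}$ be a fixed alphabet with $L\ge2$. The source is a finite pool of independent finite sequences, called genomes. The null hypothesis $H_r$ says that each genome is a homogeneous MC of order at most $r$. Each genome may have its own initial distribution and its own transition probabilities, and zero probabilities are allowed.

A \emph{layout} lists, for each of $M$ reads of length $\beta$, the genome and the position from which it is copied. The layout is unknown and arbitrary. Unless stated otherwise it is independent of the genomes, and we condition on it. We observe the unordered collection of reads. Homogeneous and inhomogeneous Lander--Waterman sampling, duplicated reads and metagenomic samples are all special cases.

\subsection{Shuffling a genome through its reads}

The \emph{type} of a word consists of its first $r$ letters and the counts of all its subwords of length $r+1$. A word with at most $r$ letters is its own type. Words of the same type have the same length, and they have the same probability under every MC of order $r$.

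Fix integers $m,\ell\ge1$ and put
\[
\mu=0^m1^m,\qquad \rho=\ell+2m .
\]
We call $\mu$ the \emph{marker}. Two occurrences of $\mu$ cannot overlap. A \emph{block} is a word of length at most $\ell$ that does not contain $\mu$. Two blocks $u,u'$ belong to the same \emph{class} if $\mu u\mu$ and $\mu u'\mu$ have the same type. For example, with $r=1$ and $\mu=\mathtt{AT}$, the blocks $\mathtt{CACGC}$ and $\mathtt{CGCAC}$ are in the same class.

Let $\Gamma$ be the finite group of permutations of the blocks that map each class to itself. We call its elements \emph{ciphers}. For a sequence $x$, let $\gamma x$ be obtained by replacing every block $u$ that fills the space between two consecutive markers by $\gamma(u)$. All other letters stay as they are. To \emph{encipher} a read of length $\beta>2\rho$, apply $\gamma$ to it and then delete $\rho$ letters from each end. With the identity cipher this only trims the read.

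Let $T$ be any statistic of a collection of reads, with large values speaking against $H_r$. The test has three steps.
\begin{enumerate}
\item Compute $T_0$ from the trimmed reads.
\item Draw $\gamma_1,\dots,\gamma_B$ independently and uniformly from $\Gamma$. Compute $T_i$ after enciphering all reads with $\gamma_i$.
\item Let $\hat p$ be the rank of $T_0$ from the top among $T_0,\dots,T_B$, divided by $B+1$. Ties are broken at random. Reject if $\hat p\le\alpha$.
\end{enumerate}
A cipher need only be drawn on the blocks that occur in the data. This amounts to sampling without replacement within each class.

\subsection{Strands, GC bias and sequencing errors}\label{sec:variants}

For DNA, take $0=\mathtt A$ and $1=\mathtt T$, so that $\mu$ is its own reverse complement. If reads may come from either strand, the layout also records the strands. In that case we use only ciphers that commute with reverse complementation.

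The \emph{GC pattern} of a sequence records which positions carry $\mathtt G$ or $\mathtt C$. If the sampling may depend on the GC pattern, we use only ciphers that preserve the GC pattern of every block. Each restriction, or both together, defines a subgroup of $\Gamma$, from which the ciphers are drawn uniformly.

By \emph{known substitution errors} we mean that the letters of the reads are corrupted independently, according to known invertible stochastic matrices. The matrices may vary from letter to letter, and the entries of their inverses are bounded in absolute value by a constant $A$. Such noise does not commute with a cipher. We therefore add more noise until it does, in the manner of randomized response \citep{warner}.

Choose $b$ with $2\rho<b\le\beta$, and cut each read into $\lfloor\beta/b\rfloor$ consecutive pieces of length $b$. Let $\Xi$ be the $L^b\times L^b$ error matrix of a piece. Independently for all pieces, replace the observed word $y$ by the word $z$ with probability
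\begin{equation}\label{eq:sym}
\delta\,\Xi^{-1}(y,z)+(1-\delta)L^{-b},\qquad \delta=\frac1{1+(AL)^b}.
\end{equation}
The resulting \emph{symmetrized pieces} take the place of the reads.

\begin{theorem}\label{thm:exact}
Under $H_r$, for every statistic $T$, the p-value $\hat p$ is uniformly distributed on $\{1/(B+1),2/(B+1),\dots,1\}$ in each of the following cases.
\begin{enumerate}
\item[a)] The reads are error-free and oriented, and the layout is independent of the genomes.
\item[b)] The reads are error-free, they may come from either strand, the law of the layout may depend on the genomes through their GC patterns, and the corresponding subgroup is used.
\item[c)] The reads are sampled as in a) or b), they have known substitution errors, and the test is applied to the symmetrized pieces.
\end{enumerate}
\end{theorem}

The theorem also applies to sequence comparison. Suppose that a second read set is independent of the first. Conditioning on the second set, we may take for $T$ the negative of any dissimilarity between the two, such as $d_2^*$ or $d_2^S$ in \citet{ren}. This gives an exact test that two samples are unrelated, provided the first satisfies the assumptions of the theorem.

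\subsection{Word-count statistics}

Let $k=r+2$. For $\w\in\A^k$, let $\w^-$, ${}^-\w$ and ${}^-\w^-$ be $\w$ without its last letter, its first letter, and both. Let $N_\w$ be the count of $\w$ in the reads. Counts of the shorter words are defined as margins of the table $(N_\w)$. For a function $h$ on $\A^k$, put
\[
E_\w=\frac{N_{\w^-}N_{{}^-\w}}{N_{{}^-\w^-}},\qquad
S_k^R=\sum_\w\frac{(N_\w-E_\w)^2}{E_\w},\qquad
U_h=\sum_\w h(\w)(N_\w-E_\w).
\]
Here $S_k^R$ is the statistic of \citet{ren}, and $U_h$ is its one-sided counterpart. Any fixed convention may be used when a formula is undefined.

For a single genome, let $R_t$ be the number of reads that contain the $k$-word ending at position $t$. The effective coverage and the effective sample size are
\begin{equation}\label{eq:dn}
d=\frac{\sum_tR_t^2}{\sum_tR_t},\qquad n=\frac{(\sum_tR_t)^2}{\sum_tR_t^2}.
\end{equation}
Let $G_c\ge n$ be the number of positions covered by at least one read. Under homogeneous sampling at depth $c$ we have $d\approx c+1$, $n\approx Gc/(c+1)$ and $G_c\approx G(1-e^{-c})$.

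With symmetrized pieces we use \emph{corrected counts}. If $N$ words of length $j$ are counted in total, each count $N_\w$ is replaced by $(N_\w-(1-\delta)NL^{-j})/\delta$.

\section{Results}

Throughout this section there is one genome $X_1\cdots X_G$, which is a stationary MC with positive transition probabilities. The reads are oriented, and the layout is deterministic. The reads are error-free unless stated otherwise. Limits are taken along arbitrary sequences of layouts.

\subsection{Estimating the order from reads of bounded length}

Fix an upper bound $s\ge1$ for the order and a level $\alpha\in(0,1)$. Set
\[
m=\ell=6s+4+\lceil\log_L\log_2(2/\alpha)\rceil .
\]
Let $\hat q$ be the empirical distribution of the words of length $5\ell$ in a read collection. Let $\hat q_s$ be the $s$-th order Markov distribution on $\A^{5\ell}$ whose initial and transition probabilities are those of the first $s+1$ letters under $\hat q$. Put
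\[
T=-\sum_{\w\in\A^{5\ell}}|\hat q(\w)-\hat q_s(\w)| .
\]
Thus $H_r$ is rejected when order $s$ fits the real reads better than it fits the enciphered ones. Let $\hat r$ be the smallest $r<s$ for which $H_r$ is not rejected, and let $\hat r=s$ if there is none.

\begin{theorem}\label{thm:order}
Let the genome follow a fixed MC of exact order $r_0\le s$, and let $\beta\ge11\ell$. Then $\PP(\hat r>r_0)\le\alpha$ for every layout. Moreover $\PP(\hat r<r_0)\to0$ whenever $B\to\infty$ and $n\to\infty$, where $n$ is computed with $k=2$. The same holds under known substitution errors, with pieces of length $b=11\ell$ and corrected counts.
\end{theorem}

\subsection{Local power}

Fix $r$ and a stationary MC $P$ of order at most $r$ with positive transition probabilities. Give functions on $\A^k$ the inner product $(f,g)=\sum_\w P(\w)f(\w)g(\w)$ and its norm. Let
\[
\HH=\{h:\ \E_P[h\mid\w^-]=\E_P[h\mid{}^-\w]=0\}.
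\]
This space has dimension $df_k=(L-1)^2L^{k-2}$. For $h\in\HH$ and small $\varepsilon$, let $Q_\varepsilon$ be the stationary MC with transition probabilities
\[
Q_\varepsilon(w_k\mid\w^-)=P(w_k\mid{}^-\w^-)\,(1+\varepsilon h(\w)).
\]
These are the departures from order $r$ towards order $r+1$ that keep the frequencies of $(r+1)$-words fixed.

Let $\Phi$ and $\Psi$ be the standard normal and $\chi^2_{df_k}$ distribution functions, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. For a fully observed sequence of length $\varepsilon^{-2}$, the classical $\chi^2$ test and the most powerful one-sided test have limiting powers
\begin{equation}\label{eq:powers}
\PP\{\chi^2_{df_k}(\|h\|^2)>\Psi^{-1}(1-\alpha)\}\qquad\text{and}\qquad\Phi(\|h\|-z_\alpha),
\end{equation}
where $\|h\|^2$ is the noncentrality parameter. Statements about one-sided tests assume $h\ne0$. We tune the shuffle so that
\begin{equation}\label{eq:tune}
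B\to\infty,\qquad m\to\infty,\qquad m=o(\log\ell),\qquad \ell=o(\beta^{1/10}).
\end{equation}
Such a choice exists whenever $\beta\to\infty$, and it can be made from $\beta$ alone.

\begin{theorem}\label{thm:power}
Let $\beta\to\infty$ and assume \eqref{eq:tune}. The following hold for every $h\in\HH$ and every sequence of layouts.
\begin{enumerate}
\item[a)] Under $Q_\varepsilon$ with $\varepsilon=n^{-1/2}$, the exact p-values for $T=S_k^R$ and for $T=U_h$ satisfy, respectively,
\[
\hat p=1-\Psi\Big(\frac{S_k^R}{d}\Big)+o_P(1),\qquad
\hat p=1-\Phi\Big(\frac{U_h}{\|h\|\,d\sqrt n}\Big)+o_P(1).
\]
The right-hand sides use the untrimmed reads and the true $d$. The powers of the two exact tests converge to the values in \eqref{eq:powers}.
\item[b)] Suppose that $\beta/\log G\to\infty$, and put $K=2\rho+\lceil\sqrt{\beta\log G}\,\rceil$. Compute the statistics with $N_\w$ equal to the number of distinct $K$-words in the read collection that end in $\w$. Under $Q_\varepsilon$ with $\varepsilon=G_c^{-1/2}$, the powers of the two exact tests converge to the values in \eqref{eq:powers}. No test of asymptotic level $\alpha$ under $P$ has limiting power above $\Phi(\|h\|-z_\alpha)$, even if it is told the position of every read.
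\item[c)] Suppose that the reads have known substitution errors and that $d\to\infty$. Use corrected counts and pieces of length $b\to\infty$, where $b=o(\beta)$, $b=o(\log d)$, and \eqref{eq:tune} holds with $b$ in place of $\beta$. Then a) holds, with the right-hand sides computed from the error-free reads.
\end{enumerate}
\end{theorem}

In part a) the reads may be far too short for assembly, and the coverage may be arbitrarily uneven. The test never estimates $d$. The enciphered reads have the same layout as the trimmed real reads, so they show the same overdispersion.

\subsection{Shorter reads do not suffice}

Call a test \emph{valid} if it has level $\alpha$ under every layout when the genome has independent uniform letters. Every level-$\alpha$ test of $H_r$ for unknown layouts is valid in this sense. A valid test may be conservative or randomized, and it may depend on $G$ and on the alternative.

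\begin{theorem}\label{thm:lower}
Let $0<\alpha<1/2$. In b) and c), let $P$ have independent uniform letters and let $0\ne h\in\HH$.
\begin{enumerate}
\item[a)] Fix $s\ge1$ and $\beta\ge2$. Suppose that a valid test has power tending to $1$ against every positive stationary MC of exact order $s$, along all layouts with $n\to\infty$ (for $k=2$). Then $\beta\ge s+1$ and $\beta L^\beta\ge\log_L(1/\alpha)$.
\item[b)] Fix $\beta\ge k$. There are layouts with $d=1$ and $n\to\infty$ along which the power of every valid test against $Q_\varepsilon$, $\varepsilon=n^{-1/2}$, has upper limit strictly below $\Phi(\|h\|-z_\alpha)$.
\item[c)] Let $\beta\to\infty$ with $\beta=O(\log G)$. There are layouts along which the power of every valid test against $Q_\varepsilon$, $\varepsilon=G_c^{-1/2}$, has upper limit strictly below $\Phi(\|h\|-z_\alpha)$.
\end{enumerate}
\end{theorem}

Since $\beta L^\beta\le L^{2\beta}$, part a) gives $\beta\ge\max\{s+1,\frac12\log_L\log_L(1/\alpha)\}$. This matches Theorem~\ref{thm:order} up to a constant factor. Parts b) and c) show that the conditions $\beta\to\infty$ and $\beta/\log G\to\infty$ in Theorem~\ref{thm:power} are necessary.

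\section{Discussion}

A genome can be shuffled without knowing how its reads fit together. This gives the exact test that \citet{ren} asked for. Its level does not depend on large word counts, on a model for the coverage, or on the sample coming from a single organism. In the setting of Theorem~\ref{thm:power}, these guarantees come with no asymptotic loss of power.

The results have limitations. A class contains more than one block only if $\mu u\mu$ has repeated $r$-words. For orders near $10$ and reads near $100$ bases, few blocks can be moved, so the test is exact but should be expected to have little power. Theorem~\ref{thm:power} keeps the order fixed. The choices in Theorem~\ref{thm:order} and in \eqref{eq:sym} were made for simple proofs and would need very large samples. We report no simulations, and good finite-sample choices of $m$ and $\ell$ remain to be found.

For pooled genomes, unknown strands and GC bias we have proved exactness only. Insertions and deletions are not covered, nor are copied repeats or changes of the transition probabilities within a genome. A rejection may reflect any of these features as well as a higher order. Finally, the ciphers preserve all chains of order $r$ at once. Exact confidence regions for the transition probabilities would therefore need a further idea.

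\newpage
\section*{Supplementary Materials}
\appendix

\section{Proof of Theorem \ref{thm:exact}}

\begin{lemma}\label{lem:cipher}
\begin{enumerate}
\item[a)] The maps $x\mapsto\gamma x$ form an action of $\Gamma$. They preserve the positions of the markers and the type of a finite sequence. Hence they preserve the law of every MC of order at most $r$.
\item[b)] At positions with at least $\rho$ letters on either side, $(\gamma x)_t$ is a function of $x_{t-\rho}\cdots x_{t+\rho}$, and this function does not depend on $t$. Hence enciphering a read of $x$ gives the trimmed read of $\gamma x$ at the same position.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:cipher}.}
The markers of $x$ are left in place. A new marker cannot overlap an old one, and it cannot lie inside a substituted block. So $\gamma x$ has the same markers as $x$, and therefore $\gamma'(\gamma x)=(\gamma'\gamma)x$.

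View a word as a path whose vertices are its $r$-words and whose edges are its $(r+1)$-words. The starting vertex and the edge counts determine the final vertex. Words of the same type therefore share their last $r$ letters as well as their first $r$ letters. It follows that replacing a subword by a word of the same type preserves the type of the whole sequence. Apply this to the subwords $\mu u\mu$, one block at a time. Then $x\mapsto\gamma x$ is a bijection that preserves types, and hence probabilities. This proves a).

If position $t$ lies in a block between consecutive markers, then the block and both markers lie within distance $\rho$ of $t$. Otherwise the letter is unchanged. This proves b). \done

We now prove the theorem. Let $X$ be the pool and $\mathcal L$ the layout, and let a cipher act on every genome in the pool. By Lemma~\ref{lem:cipher} b), there is one function $\tilde T$ with $T_0=\tilde T(X,\mathcal L)$ and $T_i=\tilde T(\gamma_iX,\mathcal L)$. By Lemma~\ref{lem:cipher} a), $(\gamma X,\mathcal L)$ has the law of $(X,\mathcal L)$ for every $\gamma$.

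Draw a further independent uniform cipher $\gamma_0$. Then $(T_0,\dots,T_B)$ has the law of
\[
\big(\tilde T(\gamma_0X,\mathcal L),\tilde T(\gamma_1\gamma_0X,\mathcal L),\dots,\tilde T(\gamma_B\gamma_0X,\mathcal L)\big).
\]
The ciphers $\gamma_0,\gamma_1\gamma_0,\dots,\gamma_B\gamma_0$ are independent and uniform. So the vector is exchangeable, and the rank of $T_0$ is uniform. This proves a).

For b), a cipher that commutes with reverse complementation on blocks also does so on sequences, because $\mu$ is its own reverse complement. Lemma~\ref{lem:cipher} b) therefore holds for reads from both strands. A cipher that preserves GC patterns leaves the conditional law of $\mathcal L$ unchanged, so $(\gamma X,\mathcal L)$ again has the law of $(X,\mathcal L)$. The argument above now applies to the subgroup.

For c), $\Xi^{-1}$ is a tensor product of $b$ inverse matrices. Its rows sum to $1$, and its entries are at most $A^b$ in absolute value. Since $\delta A^b=(1-\delta)L^{-b}$, formula \eqref{eq:sym} defines a stochastic matrix. Multiplying it on the left by $\Xi$ gives the matrix with entries $\delta\ind\{x=z\}+(1-\delta)L^{-b}$.

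So each symmetrized piece is the true piece with probability $\delta$, and otherwise an independent uniform word. A uniform word is itself a genome satisfying $H_r$. Add one such genome to the pool for each piece, and let independent coin flips decide whether the piece is read from its true position or from the added genome. This is an error-free model covered by a) or b). \done

\section{Proof of Theorem \ref{thm:order}}

From now on we regard the genome as part of a two-sided stationary chain $X$. By Lemma~\ref{lem:cipher} b), $\gamma X$ is stationary and the enciphered reads are subwords of it. The letter $C$ denotes constants that do not depend on the layout.

The event $\hat r>r_0$ requires rejection of the true hypothesis $H_{r_0}$, so its probability is at most $\alpha$. Fix $r<r_0$. We show that $H_r$ is rejected with probability tending to $1$. Let $Q$ be the law of $X$, and let $q^\gamma$ be the distribution of $5\ell$ consecutive letters of $\gamma X$. It is positive, because $Q$ is positive and $\gamma$ permutes the words of length $5\ell+2\rho$.

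\medskip\noindent{\it Limits of the statistic.}
Here $\rho=3\ell$. Let $W_t$ be the number of trimmed reads, or trimmed pieces, that contain the $5\ell$-word ending at $t$. Then $W_t\le R_t$ and $\sum W_t\ge M\beta/(22\ell)$. Since $X$ mixes geometrically, each error-free frequency $\hat q(\w)$ has mean $q^\gamma(\w)$ and variance at most
\[
C\sum W_t^2\Big/\Big(\sum W_t\Big)^2\le C'/n .
\]
Symmetrization and correction add a conditionally centered error with variance at most $C/\sum W_t\le C'/n$. Thus $T$ converges in probability to a constant $T^\gamma\le0$, simultaneously for the finitely many ciphers. For the identity the constant is $0$.

Call $\gamma$ \emph{bad} if $T^\gamma=0$. With probability tending to $1$, $(B+1)\hat p$ is at most one plus the number of bad ciphers drawn. It therefore suffices to show that at most a fraction $\alpha/2$ of $\Gamma$ is bad.

Every $u\in\A^\ell$ is a block, because $\ell<2m$, and $\mu u\mu$ has length $5\ell$. Put $\phi(u)=\log Q(\mu u\mu)$, so that $\log q^\gamma(\mu u\mu)=\phi(\gamma^{-1}u)$. Let $V$ be the space of functions on $\A^\ell$ spanned by the constants and the $(s+1)$-word counts of $\mu u\mu$. If $\gamma$ is bad, then $q^\gamma$ is Markov of order $s$, and so
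\begin{equation}\label{eq:bad}
\phi\circ\gamma^{-1}\in V,\qquad\text{where }\dim V\le L^{s+1}+1 .
\end{equation}

\noindent{\it Many pairs of blocks with unequal probabilities.}
Since the order is exactly $r_0$, there are a word $v$ of length $r_0-1$ and letters $a,a',c,c'$ with
\[
\theta=\frac{Q(c\mid av)\,Q(c'\mid a'v)}{Q(c'\mid av)\,Q(c\mid a'v)}\ne1 .
\]
With $z=0^s$, put
\[
x=z\,avc\,z\,a'vc'\,z,\qquad y=z\,avc'\,z\,a'vc\,z .
\]
These words have the same length, which is at most $5s+2$. They differ by exchanging two letters that are more than $s$ positions apart. Both letters are preceded by $v$ and followed by $z$.

Let $e$ be any word of length $\ell-|x|$. The words $\mu xe\mu$ and $\mu ye\mu$ have the same counts of subwords of each length up to $r_0$. Their $(r_0+1)$-word counts differ only in that $avc,a'vc'$ are replaced by $avc',a'vc$. Hence $xe$ and $ye$ lie in the same class, while $\phi(xe)-\phi(ye)=\log\theta\ne0$. The number $J$ of these disjoint pairs satisfies
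\[
J\ge L^{s+2}\log_2(2/\alpha)\ge L^{s+1}+1+\log_2(2/\alpha).
\]

\noindent{\it Counting bad ciphers.}
The $J$ transpositions of these pairs generate a subgroup $\Gamma_0$ with $2^J$ elements. As $\gamma$ runs through a left coset of $\Gamma_0$, the function $\phi\circ\gamma^{-1}$ runs through the points $f_0+\sum_{j=1}^J\xi_jf_j$ with $\xi\in\{0,1\}^J$. Here $f_1,\dots,f_J$ are nonzero and have disjoint supports, so they are linearly independent.

The $\xi\in\mathbb R^J$ that give a point of $V$ form an affine space of dimension at most $\dim V$, if there are any. Such a space projects injectively onto some set of at most $\dim V$ coordinates. It therefore contains at most $2^{\dim V}$ points of $\{0,1\}^J$; this observation is due to \citet{odlyzko}. By \eqref{eq:bad}, the fraction of bad ciphers in each coset is at most $2^{\dim V-J}\le\alpha/2$. \done

\section{Proof of Theorem \ref{thm:power}}

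A \emph{local function} $F$ is a function of finitely many consecutive letters, and $F_t$ denotes its translate by $t$. For $f$ on $\A^k$ we write $f_t=f(X_{t-k+1}\cdots X_t)$, and $f\circ\gamma$ for the same function evaluated on $\gamma X$. The latter depends on $2\rho+k$ consecutive letters. Define the long-run covariance
\[
\langle F,F'\rangle=\sum_{t\in\mathbb Z}\mathrm{Cov}_P(F_0,F'_t).
\]
This form is positive semidefinite, and it is invariant under $\Gamma$ by Lemma~\ref{lem:cipher}. For $f\in\HH$, the $f_t$ are martingale differences under $P$, both forwards and backwards in time. Hence $\langle f,g\rangle=(f,g)$ on $\HH$.

For small $\varepsilon$, the transition probabilities of $Q_\varepsilon$ are bounded away from $0$. Fix $\vartheta<1$ that bounds both these transition probabilities and the geometric mixing rates. In this section, constants do not depend on $m$ or $\ell$.

The main step is Lemma~\ref{lem:decor}. It says that a random cipher renews almost all of the randomness in a test statistic, although it treats equal blocks equally. We begin with a fact about a single word. Related calculations appear in \citet{prum}.

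\begin{lemma}\label{lem:type}
Let $f\in\HH$, and run the chain $P$ for $N$ steps from any given past. Put $S=\sum_{t=k}^Nf_t$. Then $\E[S\mid\text{type of }X_1\cdots X_N]$ has second moment $o(N)$, uniformly in the past.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:type}.}
Only the last $r$ letters of the past matter, so uniformity is automatic. Fix $v\in\A^r$, and let $S_v$ collect the terms whose $k$-word has middle part $v$. It suffices to treat each $S_v$.

Cut $X_1\cdots X_N$ at the end of every occurrence of $v$. This gives an initial piece, excursions $e_1,\dots,e_J$, and a final piece. For $r=0$ the excursions are the single letters. Permuting the excursions preserves the type. Condition on the two end pieces and on the multiset of excursions. This information determines the type, and given it the order of the excursions is uniform.

Let $c(e)$ be the first letter of $e$, and let $a(e)$ be the letter that precedes the final $v$ in the word $ve$. Then
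\[
S_v=\sum_{i<J}f\big(a(e_i)\,v\,c(e_{i+1})\big)+O(1).
\]
Let $J_a$ and $J'_c$ count the excursions with $a(e)=a$ and with $c(e)=c$. For $J\ge1$, the conditional mean of $S_v$ is, up to $O(1)$,
\[
\frac1J\sum_{a,c}f(avc)J_aJ'_c=\sum_{a,c}f(avc)\Big(\frac{J_a}J-\frac{P(av)}{P(v)}\Big)\big(J'_c-JP(c\mid v)\big).
\]
The equality uses the two centering conditions that define $\HH$. For $J=0$ we have $S_v=O(1)$.

The first bracket is bounded, and it tends to $0$ in probability by the ergodic theorem. Up to $O(1)$, the second bracket is a martingale with $N$ bounded increments, so its fourth moment is $O(N^2)$. By the Cauchy--Schwarz inequality, the conditional mean has second moment $o(N)$. Conditioning only on the type cannot increase this second moment. \done

\begin{lemma}\label{lem:decor}
Let $m\to\infty$ with $m=o(\log\ell)$, and let $\gamma$ be uniform on $\Gamma$. For all $f,g\in\HH$, $\langle f\circ\gamma,g\rangle\to0$ in probability.
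\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:decor}.}
{\it Step 1: regeneration.}
Assume $m\ge k$. The stretches $u\mu$ from the end of one marker to the end of the next are then independent and identically distributed. The word $u$ has law $\nu(u)=P(\mu u\mu)/P(\mu)$ on the marker-free words. Put $\tau=|u|+2m$. By Kac's formula, $\lambda=\E\tau=1/P(\mu)$. So $\vartheta^{-2m}\le\lambda\le e^{Cm}$, and $\lambda=o(\ell)$.

From any past, the chain reaches $1^r$ in bounded expected time. It then evolves as it does just after a marker. Hence the expected wait for a marker is at most $C+\lambda$ from any past. Markov's inequality, applied repeatedly, gives $\E\tau^2\le C\lambda^2$.

Let $f[u]$ be the sum of the $f_t$ over the stretch $u\mu$. It is a stopped martingale with bounded increments. Optional stopping and Burkholder's inequality give
\begin{equation}\label{eq:mom}
\E f[u]=0,\qquad \E f[u]^2\le C\lambda,\qquad \E f[u]^4\le C\,\E\tau^2\le C'\lambda^2 .
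\end{equation}
Regard each marker-free word longer than $\ell$ as a class of its own. Then $\nu$ is constant on classes. Computing the limiting covariance of the partial sums stretch by stretch gives
\begin{equation}\label{eq:regen}
\langle f\circ\gamma,g\rangle=\frac1\lambda\sum_u\nu(u)\,f[\gamma u]\,g[u].
\end{equation}

\noindent{\it Step 2: the variance over $\gamma$.}
The permutations of different classes $\mathcal C$ are independent and uniform. So the variance of \eqref{eq:regen} is
\[
\frac1{\lambda^2}\sum_{|\mathcal C|\ge2}\frac{\nu(\mathcal C)^2\,\Var_{\mathcal C}(f)\Var_{\mathcal C}(g)}{|\mathcal C|-1}
\le\frac{\max_{\mathcal C}\nu(\mathcal C)}{\lambda^2}\big(\E f[u]^4\,\E g[u]^4\big)^{1/2},
\]
where $\Var_{\mathcal C}$ is the variance of $f[u]$ or $g[u]$ for $u$ uniform on $\mathcal C$. A class determines the position of the next marker, so $\nu(\mathcal C)\le\vartheta^{2m}$. By \eqref{eq:mom}, the variance tends to $0$.

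\medskip\noindent{\it Step 3: the mean over $\gamma$.}
Let $\bar f[u]$ be the average of $f[\cdot]$ over the class of $u$. The mean of \eqref{eq:regen} is $\E(\bar f[u]g[u])/\lambda$. It remains to show that $\E\bar f[u]^2=o(\lambda)$. By \eqref{eq:mom}, words longer than $\ell$ contribute at most $C\lambda(\lambda/\ell)^{1/2}=o(\lambda)$. On the other words, $\bar f[u]=\E[f[u]\mid\text{type of }\mu u\mu]$. So it suffices to find a $\sigma$-field $\mathcal G$ that determines this type and satisfies
\begin{equation}\label{eq:goal}
\E\big(\E[f[u]\mid\mathcal G]\big)^2=o(\lambda).
\end{equation}

Lemma~\ref{lem:type} does not apply directly, because $u$ is conditioned to avoid the marker. We apply it on a scale where markers are rare. Start the chain just after a marker, and cut it into segments of length $\kappa=m^3$. The \emph{core} of a segment is obtained by deleting $2m-r$ letters from each end. The \emph{summary} of a segment consists of
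\begin{itemize}
\item its first $2m$ letters, its last $2m$ letters, and the type of its core;
\item the indicator $I$ that the segment contains a marker.
\end{itemize}
Given the summaries of the first $j$ segments, these segments are independent, and each is uniform among the words with its summary.

Let $S_j$ be the sum of the $f_t$ over segment $j$, and let $Y_j$ be its conditional mean given the first $j$ summaries. The $Y_j$ are martingale differences for the filtration of the summaries. Let $J$ be the index of the first segment in which a marker ends. This is a stopping time for that filtration, because a marker that crosses a boundary is visible in the recorded end letters. Also $\E J\le\lambda/\kappa+1$.

Let $\mathcal G$ be generated by the summaries up to $J$ and by the whole of segment $J$. It determines the type of $\mu u\mu$, and
\[
\E[f[u]\mid\mathcal G]=\sum_{j\le J}Y_j+O(\kappa).
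\]

Fix the first $j-1$ summaries. Let $Y'_j$ be the conditional mean of $S_j$ when $I$ is omitted from summary $j$. Under this conditioning, the core is uniform among the words of its type. The terms outside the core contribute $O(m)$. Lemma~\ref{lem:type} therefore gives $\E Y_j'^2=o(\kappa)+O(m^2)=o(\kappa)$.

Let $\pi$ be the probability that $I=1$ under the same conditioning. The two possible values of $Y_j$ differ by $O(\kappa)$, so the conditional variance of $Y_j$ is at most $C\kappa^2\pi$. Since $\E\pi\le\kappa\vartheta^{2m}$, we get $\E(Y_j-Y'_j)^2\le C\kappa^3\vartheta^{2m}\to0$.

Thus the conditional second moment of $Y_j$ is $o(\kappa)$, uniformly in $j$ and in the earlier summaries. By optional stopping, the left side of \eqref{eq:goal} is at most $(\lambda/\kappa+1)\,o(\kappa)+O(\kappa^2)=o(\lambda)$. \done

For finitely supported weights $W_t\ge0$, not all zero, write
\[
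\|W\|^2=\sum_tW_t^2,\qquad \eta^2=\sum_t(W_{t+1}-W_t)^2\big/\|W\|^2 .
\]

\begin{lemma}\label{lem:clt}
Consider a sequence of weights $W$ and of uniformly bounded local functions $F$ of $\omega$ consecutive letters. Suppose that
\[
\omega\to\infty,\quad \omega^5\eta\to0,\quad \varepsilon\sum W_t/\|W\|\to1,\quad \langle F,F\rangle\to\sigma^2,\quad \langle F,h\rangle\to\theta .
\]
Then under $Q_\varepsilon$, $\sum_tW_t(F_t-\E_PF)/\|W\|\to N(\theta,\sigma^2)$ in distribution.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:clt}.}
Summing the differences of $W_t^2$ gives $\max W_t^2\le2\eta\|W\|^2$. Since $\|W\|^2\le\max W_t\sum W_t$, it follows that $\varepsilon=O(\sqrt\eta)$.

The chains $Q_\varepsilon$ and $P$ have the same stationary law of $(k-1)$-words. So on a window the density of $Q_\varepsilon$ with respect to $P$ is $\prod(1+\varepsilon h_t)$, taken over the $k$-words inside the window. Under $P$, every other $h_t$ is uncorrelated with all functions of the window. For bounded $F'$ depending on $O(\omega)$ consecutive letters, we obtain
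\[
\E_{Q_\varepsilon}F'=\E_PF'+\varepsilon\langle F',h\rangle+O(\omega^2\varepsilon^2)=\E_PF'+O(\omega\varepsilon).
\]
As $\omega^2\varepsilon\to0$, the mean of the normalized sum tends to $\theta$. Apply the same estimate to the covariances at lags up to $2\omega$, and geometric mixing to larger lags. The long-run variance of $F$ under $Q_\varepsilon$ is then $\langle F,F\rangle+O(\omega^2\varepsilon+\vartheta^\omega)$, which tends to $\sigma^2$.

We now use Gordin's martingale decomposition under $Q_\varepsilon$. Let $\mathcal F_t$ be generated by the letters up to the right end of the window of $F_t$. Put
\[
H_t=\sum_{j\ge1}\big(\E[F_{t+j}\mid\mathcal F_t]-\E F\big),\qquad D_t=F_t-\E F+H_t-H_{t-1}.
\]
Both are centered functions of $O(\omega)$ consecutive letters, bounded by $C\omega$. The $D_t$ are martingale differences, and $\E D_t^2$ is the long-run variance.

For any function $F'$ of $O(\omega)$ consecutive letters, mixing gives
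\[
\Var\Big(\sum_t c_tF'_t\Big)\le C\omega\sup|F'|^2\sum_t c_t^2 .
\]
After summation by parts, this shows that $\sum W_t(H_t-H_{t-1})/\|W\|$ has variance $O(\omega^3\eta^2)$. It also shows that $\sum W_t^2\,\E[D_t^2\mid\mathcal F_{t-1}]/\|W\|^2$ has variance $O(\omega^5\eta)$, so this sum tends to $\sigma^2$ in probability. Finally, $\max|W_tD_t|/\|W\|=O(\omega\sqrt\eta)\to0$.

A martingale array with uniformly vanishing increments, whose conditional variances sum to $\sigma^2+o_P(1)$, converges in distribution to $N(0,\sigma^2)$ \citep[Corollary 3.1]{hall}. The lemma follows. \done

\begin{lemma}\label{lem:test}
Let $B,m\to\infty$ with $m=o(\log\ell)$. Suppose that $\rho^5\eta\to0$ and $\varepsilon\sum W_t/\|W\|\to1$. Suppose that the counts under a cipher $\gamma$ satisfy
\begin{equation}\label{eq:counts}
N_\w=\sum_tW_t\,\ind\{(\gamma X)_{t-k+1}\cdots(\gamma X)_t=\w\}+o_P(\|W\|),
\end{equation}
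both for the identity and for a uniform cipher. Put $d_W=\|W\|^2/\sum W_t$. Under $Q_\varepsilon$, the statistics for the identity cipher satisfy
\[
S_k^R/d_W\to\chi^2_{df_k}(\|h\|^2),\qquad U_h/(\|h\|\|W\|)\to N(\|h\|,1)
\]
in distribution. The two exact p-values equal $1-\Psi(S_k^R/d_W)$ and $1-\Phi(U_h/(\|h\|\|W\|))$ up to $o_P(1)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:test}.}
Let $(e_i)$ be an orthonormal basis of $\HH$, and define the vector $\Delta(\gamma)$ by
\[
\Delta_i(\gamma)=\sum_tW_t(e_i\circ\gamma)_t/\|W\| .
\]
By invariance, $\langle e_i\circ\gamma,e_j\circ\gamma\rangle=(e_i,e_j)$ and $\langle e_i\circ\gamma_1,e_j\circ\gamma_2\rangle=\langle e_i\circ\gamma_1\gamma_2^{-1},e_j\rangle$. By Lemma~\ref{lem:decor}, the long-run covariances between the three versions $e_i$, $e_i\circ\gamma_1$, $e_i\circ\gamma_2$ tend to $0$ in probability.

Every subsequence has a further subsequence along which they tend to $0$ almost surely. Along it, condition on the ciphers and apply Lemma~\ref{lem:clt} to linear combinations. We conclude that $\Delta(\mathrm{id})$, $\Delta(\gamma_1)$ and $\Delta(\gamma_2)$ converge jointly to independent normal vectors with identity covariance. The first has mean $((h,e_i))_i$, and the other two have mean $0$.

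Write $N_\w/\sum W_t=P(\w)(1+\xi(\w))$. Let $F$ be the indicator of a $k$-word, evaluated on $\gamma X$. Then $\langle F,F\rangle$ does not depend on $\gamma$, and $\langle F,h\rangle$ is bounded by the Cauchy--Schwarz inequality. So Lemma~\ref{lem:clt} gives $\xi=O_P(\varepsilon)$. A Taylor expansion yields
\[
\frac{N_\w-E_\w}{P(\w)\sum W_t}=\xi-\E_P[\xi\mid\w^-]-\E_P[\xi\mid{}^-\w]+\E_P[\xi\mid{}^-\w^-]+O_P(\varepsilon^2).
\]
Under $P$, the two end letters of $\w$ are independent given ${}^-\w^-$. The main term is therefore the orthogonal projection of $\xi$ onto $\HH$. Its coordinates are $(\xi,e_i)=(\Delta_i(\gamma)+o_P(1))\|W\|/\sum W_t$. Hence
\begin{equation}\label{eq:lin}
\frac{S_k^R}{d_W}=\sum_i\Delta_i(\gamma)^2+o_P(1),\qquad
\frac{U_h}{\|W\|}=\sum_i(h,e_i)\Delta_i(\gamma)+o_P(1).
\end{equation}
This gives the stated limits.

The rest is the argument of \citet{hoeffding}. After normalization, $T_1$ and $T_2$ are asymptotically independent with distribution function $\Psi$, or $\Phi$. The variables $T_1,\dots,T_B$ are exchangeable. By Chebyshev's inequality, their empirical distribution function converges to this limit in probability at each point. The limit is continuous, so the convergence is uniform. The formulas for the p-values follow. \done

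\noindent{\bf Proof of parts a) and c).}
Let $s_1,\dots,s_M$ be the starting positions of the reads. For a set $O\subset\{0,\dots,\beta\}$ of offsets, put $W^O_t=\#\{i:t-s_i\in O\}$. We claim that for large $\beta$,
\begin{equation}\label{eq:weights}
\|W^O\|^2\le C\,\frac{|O|}{\beta}\,\|R\|^2 .
\end{equation}
Divide the genome into bins of length $\lceil(\beta-k+1)/2\rceil$, and let $M_j$ reads start in bin $j$. Two reads from the same bin share at least $(\beta-k+1)/2$ of their $k$-word positions. So $\|R\|^2\ge\frac12(\beta-k+1)\sum M_j^2$. On the other hand,
\[
\|W^O\|^2\le|O|\,\#\{(i,i'):|s_i-s_{i'}|\le\beta\}\le C|O|\sum M_j^2,
\]
because such pairs of reads start a bounded number of bins apart. This proves \eqref{eq:weights}.

In a), let $W_t$ be the number of trimmed reads containing the $k$-word that ends at $t$. Then \eqref{eq:counts} holds with no error term. Trimming removes $2\rho=o(\beta)$ offsets, so \eqref{eq:weights} gives
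\begin{equation}\label{eq:close}
\|R-W\|=o(\|R\|),\qquad \sum W_t\sim\sum R_t,\qquad d_W\sim d .
\end{equation}
The retained offsets form one interval. Applying \eqref{eq:weights} to its two boundary points gives $\eta^2\le C/\beta$. So $\rho^5\eta\to0$ by \eqref{eq:tune}, and Lemma~\ref{lem:test} applies.

The expansion \eqref{eq:lin} also holds for the untrimmed reads, with weights $R$ and the identity cipher. Under $Q_\varepsilon$, the sum $\sum(R_t-W_t)(e_i)_t/\|R\|$ has mean $O(\sum(R_t-W_t)/\sum R_t)$ and variance $O(\|R-W\|^2/\|R\|^2)$. Both tend to $0$. So the normalized statistics for trimmed and untrimmed reads differ by $o_P(1)$. Since $\|R\|=d\sqrt n$, part a) follows.

In c), let $W_t$ count the trimmed pieces instead. At most $b+(2\rho+k)\beta/b=o(\beta)$ offsets are removed, and the remaining ones form at most $\beta/b$ intervals. So \eqref{eq:close} holds, and $\eta^2\le C/b$.

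A cipher maps a uniform word to a uniform word. Given the genome and the cipher, each corrected count therefore has mean equal to the main term of \eqref{eq:counts}. The pieces are conditionally independent, so its variance is at most $(M\beta/b)\,b^2/\delta^2$. Now $\|R\|^2=dM(\beta-k+1)$, $\delta^{-1}\le e^{Cb}$ and $b=o(\log d)$. The variance is thus $o(\|W\|^2)$. So \eqref{eq:counts} holds, and the proof ends as in a). \done

For the optimality statement, and again for Theorem~\ref{thm:lower}, we need a standard form of the Neyman--Pearson lemma. We identify a test with its rejection probability $\varphi$ given the data.

\begin{lemma}\label{lem:np}
Let $h\ne0$. Suppose that under the null law the likelihood ratio satisfies $\log\Lambda=Z-\|h\|^2/2+o_P(1)$, with $Z\to N(0,\|h\|^2)$ in distribution. Then the power of tests $\varphi$ of asymptotic level $\alpha$ has upper limit at most $\Phi(\|h\|-z_\alpha)$. If the power converges to this value, then $\varphi-\ind\{Z>\|h\|z_\alpha\}\to0$ in null probability.
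\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:np}.}
Put $c=\exp(\|h\|z_\alpha-\|h\|^2/2)$ and $\varphi^*=\ind\{\Lambda>c\}$. The size of $\varphi^*$ tends to $\alpha$. Its power, $1-\E[\Lambda\ind\{\Lambda\le c\}]$, tends to $\Phi(\|h\|-z_\alpha)$. Moreover,
\[
0\le\E\big[|\varphi^*-\varphi|\,|\Lambda-c|\big]=\E\big[(\varphi^*-\varphi)(\Lambda-c)\big]\le\mathrm{power}(\varphi^*)-\mathrm{power}(\varphi)+o(1).
\]
Both claims follow, because the limit law of $\Lambda$ has no atom at $c$. \done

\noindent{\bf Proof of part b).}
We have $K=o(\beta)$ and $(K-2\rho)/\log G\to\infty$. Two given windows of length $K-2\rho$ agree with probability at most $\vartheta^{K-2\rho}$, since each letter of the later window must equal an earlier letter. So with probability tending to $1$, the genome has no repeated word of that length.

On this event, for every cipher, two $K$-words in the enciphered reads agree only if they come from the same position. Otherwise Lemma~\ref{lem:cipher} b), applied to $\gamma^{-1}$, would produce such a repeat in the genome. So \eqref{eq:counts} holds, where $W_t$ is the indicator that the $K$-word ending at $t$ lies in some trimmed read.

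The support of $W$ is a union of intervals of length $\beta'=\beta-2\rho-K+1\sim\beta$, so $\eta^2\le2/\beta'$. A gap $g$ between successive starting positions contributes $\min(g,\beta)$ to $G_c$ and $\min(g,\beta')$ to $\sum W_t$. Hence $\|W\|^2=\sum W_t\sim G_c$. Lemma~\ref{lem:test} now gives the limiting powers.

A test that knows the positions sees the genome on the maximal covered intervals, which we call islands. There are at most $G_c/\beta$ of them. The likelihood ratio is
\[
\Lambda=\prod_t(1+\varepsilon h_t)\prod_j(1+\zeta_j).
\]
The first product runs over the $k$-words inside islands. The factor $1+\zeta_j$ is the ratio of the conditional probabilities of the first $k-1$ letters of island $j$, given the previous islands.

On $(k-1)$-words, the multi-step transition matrices of $Q_\varepsilon$ and $P$ differ by $O(\varepsilon)$, uniformly in the number of steps. This follows by changing one step at a time and using geometric mixing. After $k-1$ or more steps their entries are bounded below. So the $\zeta_j$ are $O(\varepsilon)$, and under $P$ they are martingale differences. Since $\varepsilon^2G_c/\beta\to0$, we get $\sum\log(1+\zeta_j)=o_P(1)$.

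The first product has $(1+o(1))G_c$ factors. By a Taylor expansion, the law of large numbers and the martingale central limit theorem, Lemma~\ref{lem:np} applies with
\begin{equation}\label{eq:Z}
Z=\varepsilon\sum_th_t ,
\end{equation}
where the sum runs over the $k$-words inside islands. This proves the bound on the power. \done

\section{Proof of Theorem \ref{thm:lower}}

In the \emph{sparse layout}, $M$ disjoint reads are separated by gaps of length $M$. By geometric mixing, their joint law is within total variation distance $o(1)$ of that of independent reads.

\medskip\noindent{\bf Proof of part a).}
Let $\pi$ be a positive non-uniform distribution on $\A$. Put
\[
Q(a\mid x_1\cdots x_s)=\pi(a+x_1+\dots+x_s\bmod L).
\]
This chain has exact order $s$, and its stationary law on $s$-words is uniform. If $\beta\le s$, its reads in the sparse layout have asymptotically the same law as those of a uniform genome. The power of a valid test is then at most $\alpha+o(1)$. Hence $\beta\ge s+1$.

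Next, any collection of reads contains at most $L^\beta$ distinct words. Take one genome interval for each of these words, with the intervals disjoint, and read it with the required multiplicity. This is possible once $G\ge\beta L^\beta$. Under this layout, a uniform genome produces the given collection with probability at least $L^{-\beta L^\beta}$. So a valid test satisfies $\varphi\le\alpha L^{\beta L^\beta}$ everywhere. Its power can tend to $1$ only if $\alpha L^{\beta L^\beta}\ge1$. \done

\noindent{\bf Proof of part b).}
Use the sparse layout with $M=3j$ and $j\to\infty$. Then $d=1$ and $n=M(\beta-k+1)$, and we may treat the reads as independent. Lemma~\ref{lem:np} applies with $Z=\varepsilon\sum_\w h(\w)N_\w$. Suppose that a valid test attains the limit $\Phi(\|h\|-z_\alpha)$ along a subsequence. Then, under $P$,
\begin{equation}\label{eq:equiv}
\varphi-\ind\{Z>\|h\|z_\alpha\}\to0\quad\text{in probability}.
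\end{equation}

Consider a second layout, in which $j$ of the intervals are read once and $j$ others twice. The data are the counts of the $L^\beta$ possible reads. Under $P$, these counts have the same mean in both layouts, and fluctuations of order $\sqrt M$.

In the first layout the counts are multinomial. By Stirling's formula, each possible vector within distance $C\sqrt M$ of the mean has probability at least $c(C)M^{-(L^\beta-1)/2}$, with $c(C)>0$. In the second layout the counts are $N'+2N''$, with $N'$ and $N''$ independent and multinomial. Conditioning on $N''$ shows that every vector has probability $O(M^{-(L^\beta-1)/2})$. So events whose probability tends to $0$ in the first layout have the same property in the second.

Thus \eqref{eq:equiv} also holds in the second layout. There $Z\to N(0,\frac53\|h\|^2)$. The null rejection probability therefore tends to $1-\Phi(z_\alpha\sqrt{3/5})>\alpha$, which contradicts validity. \done

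\noindent{\bf Proof of part c).}
In this proof put
\[
K=\Big\lfloor\min\Big\{\frac\beta2,\frac{\log_LG}5\Big\}\Big\rfloor,\qquad j=\Big\lfloor\frac G{4\beta}\Big\rfloor .
\]
Then $K\to\infty$, the ratio $K/\beta$ is bounded away from $0$, and $L^K\le G^{1/5}$. Take $3j$ separate islands. Of these, $j$ consist of two reads that overlap in $K$ letters, and $2j$ consist of a single read. Thus $G_c=j(4\beta-K)$. All probabilities below are under $P$.

Define three vectors of counts of $K$-words. Let $N^0$ count the $j$ overlaps. Let $N^1$ count the last $K$ letters of $j$ of the single reads, and let $N^2$ count the first $K$ letters of the other $j$. These vectors are independent and uniform multinomial. Put
\[
\mathcal D=(N^0+N^1,\ N^0+N^2).
\]
The remaining letters of the reads are independent and uniform. So the conditional law of the unordered reads given $(N^0,N^1,N^2)$ depends only on $\mathcal D$.

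Given $\mathcal D$, the probability of $(N^0,N^1,N^2)$ is proportional to $\prod_v(N^0_v!\,N^1_v!\,N^2_v!)^{-1}$. Fix $K$-words $v\ne y$. Moving one count from $v$ to $y$ in $N^0$, and one from $y$ to $v$ in each of $N^1$ and $N^2$, preserves $\mathcal D$. This change of variables gives
\[
\E\big[N^0_vN^1_yN^2_y-N^0_yN^1_vN^2_v\mid\mathcal D\big]=0 .
\]
Each count has mean $\bar N=j/L^K\ge1$ and variance at most $\bar N$. Put $\xi_v=N^0_v-N^1_v-N^2_v$ and expand around the means. The linear part is $\bar N^2(\xi_v-\xi_y)$. By independence of the three vectors, the remainder has expected absolute value at most $8\bar N^2$. Hence
\[
\E\big|\E[\xi_v-\xi_y\mid\mathcal D]\big|\le8 .
\]

Let $h[v]$ be the sum of $h$ over the $k$-words of $v$, and put $Y=\varepsilon\sum_vh[v]\xi_v$. Since $\sum_vh[v]=0$, we obtain $\E|\E[Y\mid\mathcal D]|\le C\varepsilon KL^K\to0$. Therefore $\E[Y\varphi]\to0$ for every sequence of tests based on the reads.

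Suppose that a valid test attains the limit $\Phi(\|h\|-z_\alpha)$ along a subsequence. By Lemma~\ref{lem:np}, \eqref{eq:equiv} holds with $Z$ as in \eqref{eq:Z}. Since $\E Y^2$ is bounded, it follows that
\[
\E\big[Y\ind\{Z>\|h\|z_\alpha\}\big]\to0 .
\]
But $Y$ and $Z$ are both sums of the martingale differences $\varepsilon h_t$, with coefficients in $\{0,\pm1\}$. Their covariance is $-\|h\|^2j(K-k+1)/G_c$, which is bounded away from $0$. Along a further subsequence, $(Y,Z)$ converges to a centered normal pair with negative covariance. The last expectation then has a strictly negative limit. This contradiction completes the proof. \done

\end{document}
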